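# Hereditary Dual Sparsity Characterizes Randomized Reduction for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized reduction trains a classifier on randomly projected features and rebuilds a high-dimensional model from the dual variables. It is natural to expect this to work when there are few support vectors, but existing guarantees also rely on low rank, a large margin or good conditioning. We determine what dual sparsity alone can deliver. Let $s(\epsilon)$ be the number of support vectors that suffices, on every subsample, to solve the dual problem to relative accuracy $\epsilon^2$. For the hard-margin SVM on any separable data set and small $\epsilon$, the projection dimension needed to recover the model of each subsample to relative error $\epsilon$ is $s(\epsilon)/\epsilon^2$, up to logarithmic factors in dimension and accuracy. Sparsity on all subsamples is forced even if the projection only has to keep the full data set separable. If $s$ support vectors approximate every subsample margin only within a factor $\kappa$, the worst-case dimension for separability is of order $s^{1-\theta}(R^2/\gamma^2)^{\theta}\log n$, where $\theta=(\kappa-1)/(\kappa+1)$, $R$ is the radius and $\gamma$ the margin. We also give upper bounds for the squared hinge and hinge losses and for distributed learning.

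## 1. Introduction

When both the number of examples $n$ and the number of features $d$ are large, one can train a linear classifier on an $m$-dimensional random projection of the features. The resulting dual variables, combined with the original examples, give a model in $\mathbb R^d$ (Zhang et al., 2014). The basic question is which property of the data determines how small $m$ can be.

Two sufficient conditions are classical: a large margin (Arriaga & Vempala, 2006; Balcan et al., 2006; Shi et al., 2012) and low rank (Paul et al., 2013; Zhang et al., 2014). Yang et al. (2015) proposed to replace both by sparsity of the dual solution. Their method, dual-sparse regularized randomized reduction (DSRR), has a recovery error that scales as $\sqrt{s/m}$ when there are $s$ support vectors.

That guarantee does not follow from sparsity alone. It carries conditioning factors, and for non-smooth losses it assumes a restricted eigenvalue condition. It also sets the regularization parameter $\tau$ to order $R\|w_*\|\sqrt{\log n/m}$. For an SVM the solution vanishes unless $\tau<1$, so this choice needs $m\gtrsim R^2\|w_*\|^2\log n$, which is the margin bound again.

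**Contributions.** We show that the right quantity is *hereditary* dual sparsity, the number of support vectors needed on the worst subsample.

- For the hard-margin SVM it determines the recovery dimension from above and below, on every separable data set (Theorem 1). It is necessary even for preserving separability (Theorem 2).
- The upper bound holds for general Johnson–Lindenstrauss (JL) operators and for the squared hinge loss, and it yields linear convergence from a single sketch (Theorem 3). A version with a slower rate holds for the hinge loss (Theorem 4).
- For constant-factor sparse approximations, we find the exact exponent with which the margin returns (Theorem 5).

**Novelties.** Pilanci & Wainwright (2015) bound the sketch size by the Gaussian width of a tangent cone. Their bound for the SVM is $s\log n$ times a restricted condition number. Lacotte & Pilanci (2022) give bounds in terms of the spectrum of the data. Our upper bounds involve no eigenvalue of the data, and in Theorems 1, 3 and 4 the margin and the regularization parameter appear only in a logarithm of the required dimension.

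The exact hereditary sparsity is the combinatorial dimension used in sampling algorithms for SVMs (Balcázar et al., 2001). The approximate version is a coreset size (Gärtner & Jaggi, 2009; Clarkson, 2010). Jethava et al. (2009) used random projection to estimate the number of support vectors from the margin. To our knowledge, neither the implication from hereditary sparsity to random projection nor the two-sided characterization was known.

Our main tool writes an arbitrary dual vector as a sum of sparse solutions of nested subsamples. The subtraction step is the familiar conformal decomposition (Rockafellar, 1969). The new point is that subtracting *nearly optimal* solutions keeps the total norm of the pieces small.

## 2. Preliminaries

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be the examples. For a nonempty subsample $T\subseteq[n]$ let
$$w_T=\arg\min_w\ \frac1n\sum_{i\in T}\ell(y_iw^\top x_i)+\frac\lambda2\|w\|^2,\qquad w_*=w_{[n]} .$$
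We consider three losses: the hinge loss $(1-t)_+$, the squared hinge loss $(1-t)_+^2$, and the hard margin, which is $0$ for $t\ge1$ and $+\infty$ otherwise. For the hard margin we assume that the data are separable, meaning that some $w$ has $y_iw^\top x_i>0$ for all $i$.

For the hard margin and the hinge loss put $z_i=y_ix_i$. For the squared hinge loss put $z_i=(y_ix_i,\sqrt{\lambda n/2}\,e_i)\in\mathbb R^{d+n}$. Let $\pi$ be the projection onto the first $d$ coordinates and $R=\max_i\|z_i\|$. After division by $\lambda$, the dual problem is to maximize
$$D(\beta)=\mathbf 1^\top\beta-\tfrac12\Big\|\sum_i\beta_iz_i\Big\|^2$$
over $\beta\ge0$ supported in $T$. The hinge loss adds the constraints $\beta_i\le1/(\lambda n)$. At an optimum, $w_T=\sum_i\beta_iy_ix_i$.

Given $A\in\mathbb R^{m\times d}$, let $\bar A$ act as $A$ on the first $d$ coordinates and as the identity on any others. DSRR with parameter $\tau\in[0,1)$ computes, over the same feasible set,
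$$\tilde\beta\in\arg\max_\beta\ (1-\tau)\mathbf 1^\top\beta-\tfrac12\Big\|\sum_i\beta_i\bar Az_i\Big\|^2,\qquad \tilde w=\sum_i\tilde\beta_iy_ix_i. \tag{1}$$

For the hard margin and the squared hinge loss these problems have a geometric form. Let $P_T=\operatorname{conv}\{z_i:i\in T\}$, let $v_T$ be its point of least norm, and let $\gamma_T=\|v_T\|$ be the margin. We drop the subscript when $T=[n]$. Optimizing over the scale of $\beta$ shows that the optimal dual value is $1/(2\gamma_T^2)$ and that
$$w_T=\frac{\pi v_T}{\gamma_T^2},\qquad \tilde w=(1-\tau)\frac{\pi\tilde z}{\|\bar A\tilde z\|^2},\qquad \tilde z\in\arg\min_{z\in P}\|\bar Az\|. \tag{2}$$
Optimality of $v_T$ gives, for every $z\in P_T$,
$$\langle z-v_T,v_T\rangle\ge0,\qquad \|z-v_T\|^2\le\|z\|^2-\gamma_T^2. \tag{3}$$

Throughout, $g$ is a standard Gaussian vector and $G$ is an $m\times d$ standard Gaussian matrix. A *Gaussian projection* is $A=G/\sqrt m$. The Gaussian width of a set is $\omega(Q)=\mathbb E\sup_{h\in Q}\langle g,h\rangle$. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa,B_\kappa$ denote positive constants depending only on $\kappa$.

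## 3. Hereditary Sparsity and its Guarantee

**Definition 1.** For $\epsilon\ge0$, the *hereditary dual sparsity* $s(\epsilon)$ is the least $s$ such that every nonempty $T\subseteq[n]$ contains a set $S$ with $|S|\le s$ and $\gamma_S^2\le(1+\epsilon^2)\gamma_T^2$.

Equivalently, on every subsample some $s$-sparse dual vector attains a fraction $1/(1+\epsilon^2)$ of the optimal value.

For the hard margin we compare $s(\epsilon)$ with two dimensions.

- $m_*(\epsilon)$ is the least $m$ such that, for each $T$, the following holds with probability at least $1/2$. A Gaussian projection keeps $T$ separable, and every solution of (1) on $T$ with $\tau=0$ satisfies $\|\tilde w-w_T\|\le\epsilon\|w_T\|$.
- $m_{\rm sep}$ is the least $m$ for which a Gaussian projection keeps the full data set separable with probability at least $1/2$.

**Theorem 1.** *Consider the hard-margin SVM on any separable data set. Let $0<\epsilon\le1/2$ and $L=\log\frac{eR}{\epsilon\gamma}$.*

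*(a) If $\epsilon\sqrt L\le1/4$, then*
$$m_*(3\epsilon)\le C\,\frac{s(\epsilon)}{\epsilon^2}\,L\log\frac{en}{s(\epsilon)} .$$

*(b) With $j=1+\lceil\log_2\log_2\epsilon^{-2}\rceil$,*
$$m_*(\epsilon)\ge\frac{s(\sqrt{3j}\,\epsilon)-64}{400\,\epsilon^2}.$$

**Remark 1:** The proof is in Appendix B. Part (b) uses only the angle between $\tilde w$ and $w_T$, so by (2) no choice of $\tau$ avoids it. The law $\sqrt{s/m}$ is therefore correct in both directions once $s$ is read as hereditary sparsity.

Up to logarithms, part (a) contains both classical regimes. Carathéodory's theorem gives $s(0)\le\operatorname{rank}(x_1,\dots,x_n)$. Averaging independent draws from the weights of $v_T$ gives $s(\epsilon)\le\lceil R^2/(\epsilon\gamma)^2\rceil$.

One might suspect that subsamples matter only because $m_*$ refers to them. The next theorem shows that they matter in any case.

**Theorem 2.** *For the hard-margin SVM and $0<\epsilon\le1$, we have $s(\epsilon)\le436\,m_{\rm sep}/\epsilon^2$.*

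**Remark 2:** The proof is in Appendix C. If the reduced data are not separable, (1) is unbounded. So every assumption under which hard-margin DSRR works with a Gaussian projection implies hereditary sparsity. Together with Theorem 1(a), this shows that $m_{\rm sep}$ and $s(\epsilon)$ agree up to logarithmic factors when $\epsilon\sqrt L=1/4$.

We now state the upper bound for general operators. Call $A$ an *$(\eta,s)$-embedding* if $\big|\|Ax\|^2-\|x\|^2\big|\le\eta\|x\|^2$ whenever $x$ lies in the span of $w_*$ and at most $2s$ examples.

We also analyze the following iteration, which has the form of iterative dual recovery (Zhang et al., 2014) and of the iterative Hessian sketch (Pilanci & Wainwright, 2016). Starting from $z^{(0)}=0$, let
$$z^{(k+1)}\in\arg\min_{z\in P}\ 2\langle z^{(k)},z\rangle+\|\bar A(z-z^{(k)})\|^2,\qquad w^{(k+1)}=\frac{\pi z^{(k+1)}}{\|z^{(k+1)}\|^2}. \tag{4}$$

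**Theorem 3.** *Consider the hard margin or the squared hinge loss. Let $0<\epsilon<1$ and $L=\log\frac{eR}{\epsilon\gamma}$ satisfy $\epsilon\sqrt L\le1/4$. If $A$ is an $(\eta,s(\epsilon))$-embedding with $\eta L\le1/256$, then (1) has a solution, and every solution satisfies*
$$\|\tilde w-w_*\|\le\frac{2\epsilon}\gamma+\big(35\eta\sqrt L+\tau\big)\|w_*\| .$$
*Moreover, for all $k\ge1$,*
$$\|w^{(k)}-w_*\|\le\max\Big\{\frac\epsilon\gamma,\ (192\eta L)^k\|w_*\|\Big\}.$$

**Remark 3:** The proof is in Appendix A. Section 4.3 shows that $\eta=O(\sqrt{s\log(en/s)/m})$ for standard operators. For the hard margin, $1/\gamma=\|w_*\|$. For either loss, if $s(0)\le s$ then $\epsilon$ can be decreased at only logarithmic cost, and the relative error is $\sqrt{s/m}$ up to logarithms.

**Remark 4:** In distributed learning, a step of (4) requires summing and broadcasting one vector in $\mathbb R^d$. All other work uses only the reduced data. With $m=O(L^2s\log(en/s))$ and $s=s(\epsilon)$, error $\epsilon/\gamma$ is reached after $\lceil\log_2(1/\epsilon)\rceil$ high-dimensional rounds.

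**Theorem 4.** *Consider the hinge loss, and suppose that every subsample has an optimal dual solution with at most $s$ nonzero entries. Let $V=\max D$ and $L'=1+\max\{0,\log(R/\sqrt\lambda)\}$. If $A$ is an $(\eta,s)$-embedding and $\zeta=\eta L'+\tau\le1/6$, then*
$$D(\tilde\beta)\ge(1-16\zeta)V,\qquad\|\tilde w-w_*\|^2\le32\zeta V .$$

**Remark 5:** The proof is in Appendix D. No restricted eigenvalue condition or separability is needed. The model error, however, decays as $(s/m)^{1/4}$ and is measured against $\sqrt V$.

Theorems 1(a) and 3 require sparse solutions of accuracy $\epsilon^2\lesssim1/L$. Our last result determines what a fixed accuracy gives.

**Theorem 5.** *Consider the hard margin and a Gaussian projection. Fix $\kappa>1$ and put $\theta=\frac{\kappa-1}{\kappa+1}$. Let $s\ge1$ be an integer and $B\ge1$.*

*(a) Suppose $s(\sqrt{\kappa^2-1})\le s$ and $R^2/\gamma^2\le sB$. If $m\ge C_\kappa sB^\theta\log(en)+C\log(1/\delta)$, then the reduced data have margin at least $\gamma/2$ with probability at least $1-\delta$.*

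*(b) If $B\ge B_\kappa$, there are data sets satisfying these hypotheses, with $n$ arbitrarily large, for which $m_{\rm sep}\ge c_\kappa sB^\theta\log n$.*

*(c) There are data sets with $s(0)\le s$ and $R^2/\gamma^2\le sB$ for which $m_{\rm sep}\ge c\,s\log B$.*

**Remark 6:** The proof is in Appendix E. The sharp dimension $s^{1-\theta}(R^2/\gamma^2)^\theta\log n$ interpolates between the support vector count ($\kappa\to1$) and the margin bound ($\kappa\to\infty$). Part (c) shows that a logarithm of the margin remains even under exact sparsity.

## 4. Analysis

### 4.1. Decomposing into sparse solutions

For $h\in\mathbb R^d$ let $\|h\|_{(s)}$ be the infimum of $\sum_j\|h_j\|$ over finite decompositions $h=\sum_jh_j$ in which each $h_j$ lies in the span of $w_*$ and at most $s$ examples. Let $A$ be an $(\eta,s)$-embedding. The symmetric form $A^\top A-I$ has norm at most $\eta$ on the span of any two such pieces. By bilinearity,
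$$|\langle Ah,Ah'\rangle-\langle h,h'\rangle|\le\eta\,\|h\|_{(s)}\|h'\|_{(s)} . \tag{5}$$

**Peeling.** Fix $\epsilon$ and put $s=s(\epsilon)$. Let $z=\sum_ip_iz_i\in P$, where $p$ is a probability vector. Let $T$ be the support of $p$, choose $S\subseteq T$ as in Definition 1, and write $v_S=\sum_iq_iz_i$ with $q$ a probability vector on $S$. Replace $p$ by $p-tq$, increasing $t$ until a coordinate vanishes. Then repeat with the smaller support. After at most $n$ stages, $p=0$.

Index this process by the remaining mass $\mu=\mathbf 1^\top p\in(0,1]$. Let $T(\mu)$ be the current support, $a(\mu)$ the current point $v_S$, and $Z(\mu)=\sum_ip_iz_i$ the remainder. The function $a$ is piecewise constant, each of its values is a combination of at most $s$ examples, and
$$Z(\mu)=\int_0^\mu a(t)\,dt,\quad Z(1)=z,\quad a(\mu),\ \frac{Z(\mu)}\mu\in P_{T(\mu)},\quad\|a(\mu)\|^2\le(1+\epsilon^2)\gamma_{T(\mu)}^2. \tag{6}$$

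Individual pieces can be far longer than $z$. The following lemma bounds their total contribution.

**Lemma 1.** *Let $0<\epsilon<1$ and $L=\log\frac{eR}{\epsilon\gamma}$ satisfy $\epsilon\sqrt L\le1/4$, and let $s=s(\epsilon)$. Every $z\in P$ satisfies*
$$\|\pi(z-v)\|_{(s)}\le8\sqrt L\,r,\qquad\text{where } r=\max\Big\{\sqrt{\|z\|^2-\gamma^2},\ \epsilon\gamma\Big\}.$$

*Proof.* Define the nonnegative quantities
$$\phi(\mu)=\sqrt{\gamma_{T(\mu)}^2-\gamma^2},\qquad F(\mu)=\|Z(\mu)\|^2-\mu^2\gamma^2,\qquad I=\int_0^1\phi .$$
Write $T=T(\mu)$ and $\bar Z=Z/\mu$. Expanding around $v_T$ and applying (3) to both $a$ and $\bar Z$ gives
$$\langle a,\bar Z\rangle\ge\gamma_T^2-\|a-v_T\|\,\|\bar Z-v_T\|\ge\gamma_T^2-\epsilon\gamma_T\sqrt F/\mu .$$
Since $\gamma_T\le\gamma+\phi$, at all but finitely many $\mu$ we have
$$F'=2\mu\langle a,\bar Z\rangle-2\mu\gamma^2\ge2\mu\phi^2-2\epsilon(\gamma+\phi)\sqrt F. \tag{7}$$

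Let $M^2=\max_{0\le\mu\le1}\big[F(\mu)+\int_\mu^12t\phi(t)^2dt\big]$. Integrating (7) from $\mu$ to $1$ and using $F(1)\le r^2$ gives $M^2\le r^2+2\epsilon(\gamma+I)M$. Hence $M\le r+2\epsilon(\gamma+I)\le3r+2\epsilon I$.

Now split $I$ at $\mu_0=\epsilon\gamma/R$. Use $\phi\le R$ below $\mu_0$ and the Cauchy–Schwarz inequality above it:
$$I\le\mu_0R+\Big(\int_0^12\mu\phi^2d\mu\Big)^{1/2}\Big(\int_{\mu_0}^1\frac{d\mu}{2\mu}\Big)^{1/2}\le r+(3r+2\epsilon I)\sqrt{L/2}.$$
Because $\epsilon\sqrt L\le1/4$ and $L\ge1$, this yields $I\le5r\sqrt L$.

Finally, $z-v=\int_0^1(a-v)\,d\mu$ is a finite sum, and each $\pi(a-v)$ lies in the span of $w_*$ and at most $s$ examples. By (3) and (6), $\|a-v\|\le\sqrt{\|a\|^2-\gamma^2}\le\phi+\epsilon(\gamma+\phi)$. Therefore $\|\pi(z-v)\|_{(s)}\le r+\frac54I\le8\sqrt L\,r$. ∎

### 4.2. Two Gaussian lemmas

The converse results rest on two facts. The first is an exponential form of the degrees-of-freedom identity for projections (Meyer & Woodroofe, 2000; see McCoy & Tropp, 2014, for cones).

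**Lemma 2.** *Let $Q$ be a polytope containing $0$, and let $\Pi$ be the Euclidean projection onto $Q$. With probability at least $7/8$, the point $\Pi g$ is a convex combination of at most $3\langle g,\Pi g\rangle+4$ vertices of $Q$.*

*Proof.* Let $k(g)$ be the dimension of the face whose relative interior contains $\Pi g$. The map $g\mapsto g+\Pi g$ is injective, because $\Pi$ is monotone. It is piecewise affine, with Jacobian determinant $2^{k(g)}$ almost everywhere. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[2^{k(g)}\exp\big(-\langle g,\Pi g\rangle-\tfrac12\|\Pi g\|^2\big)\Big]\le1 .$$
Since $0\in Q$, we have $\|\Pi g\|^2\le\langle g,\Pi g\rangle$. By Markov's inequality, $k(g)\log2\le\frac32\langle g,\Pi g\rangle+\log8$ with probability at least $7/8$. By Carathéodory's theorem, $k(g)+1$ vertices suffice. ∎

We use two inequalities of Gordon (1985; 1988). If $Q$ is a compact subset of the ball of radius $r$ about the origin, then
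$$\mathbb E\min_{\|u\|=1}\max_{h\in Q}\langle u,Gh\rangle\ge\omega(Q)-r\sqrt m. \tag{8}$$
If $U$ is a closed subset of the unit sphere, then with probability at least $1-e^{-t^2/2}$,
$$\min_{u\in U}\|Gu\|\ge\sqrt{m-1}-\omega(U)-t. \tag{9}$$

**Lemma 3.** *Consider the hard margin. Suppose that the point $b$ and the compact set $Q$ lie in the ball of radius $r$ about the origin, and that $b+Q$ lies in the convex cone generated by the $z_i$. Then $\omega(Q)\le6r\sqrt{m_{\rm sep}}$.*

*Proof.* Take $m=m_{\rm sep}$ and let $Y$ be the min–max in (8). If the reduced data are separable, some unit vector $u$ has $\langle u,Gz_i\rangle\le0$ for all $i$. Then $\langle u,G(b+h)\rangle\le0$ for all $h\in Q$, so $Y\le\|Gb\|$.

The variable $Y$ is an $r$-Lipschitz function of $G$, so its variance is at most $r^2$. Thus $Y\ge\mathbb EY-3r$ with probability at least $8/9$. Also $\|Gb\|\le2r\sqrt m$ with probability at least $3/4$. These two events and separability occur together with positive probability. By (8), $\omega(Q)-r\sqrt m-3r\le2r\sqrt m$. ∎

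### 4.3. Reduction operators

Suppose $A$ has the JL property: for each fixed $x$, $\big|\|Ax\|^2-\|x\|^2\big|\le\epsilon_{A,\delta}\|x\|^2$ with probability at least $1-\delta$. The definition of an embedding involves at most $(en/s)^{2s}$ subspaces, each of dimension at most $2s+1$. The unit sphere of each has a $1/4$-net of size at most $9^{2s+1}$, and the norm of a symmetric form is at most twice its largest absolute value on such a net. So with probability at least $1-\delta$, $A$ is an $(\eta,s)$-embedding with
$$\eta=2\epsilon_{A,\delta'},\qquad\delta'=\delta\,9^{-2s-1}(en/s)^{-2s}.$$

**Random projection and hashing.** For sub-Gaussian matrices, and for the sparse hashing matrices of Kane & Nelson (2014), a given $\eta<1$ is therefore attained when
$$m\ge C\eta^{-2}\big(s\log(en/s)+\log(1/\delta)\big). \tag{10}$$

**Randomized Hadamard transform.** The same bound holds with additional logarithmic factors (Krahmer & Ward, 2011).

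## 5. Examples

We illustrate the results with two hard-margin instances that can be solved exactly.

**A sparse solution is not enough.** Take orthonormal vectors $e_i$ and $\gamma\le1$. The examples are $\gamma e_0\pm e_1$, together with $2\gamma e_0+e_i$ for $N\ge\gamma^{-2}$ further indices $i$. The full problem has $v=\gamma e_0$ and two support vectors.

Any $k$ of the other examples have squared margin $4\gamma^2+1/k$, so $s(1)\ge1/(6\gamma^2)$. By Theorem 2, $m_{\rm sep}\ge c/\gamma^2$. Below this dimension DSRR fails with probability more than $1/2$, for every $\tau$. Duplicating the two support vectors many times shows that sparsity on *random* subsamples is not enough either.

**Full rank and small margin.** Let $x_i$ be the feature vector of $t_i=i/n$ for the kernel $\min(t,t')$, and let the labels change sign $k\ge1$ times. The SVM minimizes $\int f'^2$ subject to $f(0)=0$ and $y_if(t_i)\ge1$.

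On any subsample, the optimal value is already forced by the first point and the two points adjacent to each sign change. Hence $s(0)\le2k+1$. The rank is $n$, the ratio $R^2/\gamma^2$ equals $(4k+1)n$, and $\|x_i-x_{i+1}\|^2=1/n$. So the rank, margin and restricted eigenvalue bounds all ask for $m\gtrsim n$. Theorem 1(a) gives $m=O(k\epsilon^{-2}\log^2(n/\epsilon))$.

## 6. Conclusions

For the hard-margin SVM, randomized reduction works precisely when the dual problem is nearly sparse on every subsample, and the recovery dimension is $s(\epsilon)/\epsilon^2$ up to logarithmic factors. The upper bounds extend to soft margins and to distributed learning without eigenvalue conditions.

Our lower bounds concern the hard margin and Gaussian projections, and they do not restrict decoders other than (1). We do not know whether the rate in Theorem 4 can be improved to $\sqrt{s/m}$, or whether the product of the two logarithms in Theorem 1(a) is necessary.

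## A. Proof of Theorem 3

Put $E=\bar A^\top\bar A-I$, $K=8\sqrt L$ and $\zeta=\eta K^2\le1/4$. The form $\langle h,Eh'\rangle$ depends only on $\pi h$ and $\pi h'$. Let $h_k=z^{(k)}-v$, and define
$$r_0=\|\pi v\|/K,\qquad r_k=\max\Big\{\sqrt{\|z^{(k)}\|^2-\gamma^2},\ \epsilon\gamma\Big\}\quad(k\ge1).$$
Then $\|\pi h_k\|_{(s)}\le Kr_k$ for all $k\ge0$. For $k\ge1$ this is Lemma 1, and for $k=0$ it holds because $\pi v$ is a multiple of $w_*$.

Up to a constant, the objective in (4) equals $\|z\|^2+\langle z-z^{(k)},E(z-z^{(k)})\rangle$. Comparing its values at $z^{(k+1)}$ and at $v$, and applying (5), gives
$$\|z^{(k+1)}\|^2-\gamma^2\le2\langle h_{k+1},Eh_k\rangle-\langle h_{k+1},Eh_{k+1}\rangle\le\zeta\,(2r_kr_{k+1}+r_{k+1}^2).$$
So either $r_{k+1}=\epsilon\gamma$ or $r_{k+1}\le\frac{2\zeta}{1-\zeta}r_k\le3\zeta r_k$. Since $3\zeta=192\eta L<1$, induction gives $r_k\le\max\{\epsilon\gamma,(192\eta L)^kr_0\}$.

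By (3), every $z\in P$ satisfies
$$\Big\|\frac z{\|z\|^2}-\frac v{\|v\|^2}\Big\|=\frac{\|z-v\|}{\|z\|\,\|v\|}\le\frac{\sqrt{\|z\|^2-\gamma^2}}{\gamma^2}.$$
Hence $\|w^{(k)}-w_*\|\le r_k/\gamma^2$. As $r_0/\gamma^2=\|w_*\|/K$, the bound on the iterates follows. For $k=1$ we obtain the sharper estimate
$$\|w^{(1)}-w_*\|\le\epsilon/\gamma+24\eta\sqrt L\,\|w_*\|. \tag{11}$$

The possible values of $z^{(1)}$ are exactly the minimizers $\tilde z$ in (2). Since $K\epsilon\le2$, we have $\|\pi\tilde z\|_{(s)}\le\gamma+Kr_1\le3\gamma$. By (5), $\big|\|\bar A\tilde z\|^2-\|\tilde z\|^2\big|\le9\eta\|\tilde z\|^2$.

Thus $\bar A\tilde z\ne0$, so (1) has a solution, and $\tilde w=(1-\tau)\chi w^{(1)}$ for a scalar $\chi$ with $|\chi-1|\le10\eta\le0.04$. Therefore
$$\|\tilde w-w_*\|\le1.04\,\|w^{(1)}-w_*\|+(10\eta+\tau)\|w_*\|,$$
and (11) completes the proof. ∎

## B. Proof of Theorem 1

**(a)** Passing to a subsample does not increase $n$, $s(\epsilon)$ or $L$. Apply Theorem 3 to each subsample with $\tau=0$ and $\eta=\epsilon/(64\sqrt L)$. Then $\eta L\le1/256$, and the relative error is at most $3\epsilon$ because $1/\gamma_T=\|w_T\|$. The dimension is given by (10) with $\delta=1/2$.

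**(b)** Let $m=m_*(\epsilon)$. We claim that every subsample $T$ contains a set $S$ with
$$|S|\le\min\big\{m+1,\ 10\epsilon\sqrt{m|T|}+4\big\},\qquad\gamma_S^2\le\big(1+\tfrac43\epsilon^2\big)\gamma_T^2. \tag{12}$$

Replace $T$ by the support of a convex representation of $v_T$. This leaves $v_T$ unchanged. By (3), it also makes $H=\operatorname{span}\{z_i-v_T:i\in T\}$ orthogonal to $v_T$. Consequently $g=-Gv_T/\gamma_T$ is a standard Gaussian vector in $\mathbb R^m$, independent of the restriction of $G$ to $H$.

Let $\Pi$ be the projection onto the polytope $Q=G(P_T-v_T)/\gamma_T$, which is independent of $g$. A point $v_T+h\in P_T$ minimizes $\|G(v_T+h)\|$ if and only if $Gh/\gamma_T=\Pi g$. Consider three events.

1. The conclusion of Lemma 2 holds. This has probability at least $7/8$.
2. The component of $G^\top g$ in $H$ has squared norm at most $8m|T|$. The mean of this squared norm is $m\dim H$, so the probability is at least $7/8$.
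3. Recovery succeeds on $T$. This has probability at least $1/2$.

Fix a matrix $G$ for which all three hold. Every vertex of $Q$ is the image of an example. So by the first event and Carathéodory's theorem, there is a minimizer $v_T+h\in P_S$ with $S\subseteq T$ and $|S|\le\min\{m+1,\,3\langle g,\Pi g\rangle+4\}$.

By the third event and (2), the sine of the angle between $v_T+h$ and $v_T$ is at most $\epsilon\le1/2$. As $h\perp v_T$, this gives $\|h\|^2\le\frac43\epsilon^2\gamma_T^2$, which proves the bound on $\gamma_S$. By the second event,
$$3\langle g,\Pi g\rangle=\frac{3\langle G^\top g,h\rangle}{\gamma_T}\le3\sqrt{32/3}\;\epsilon\sqrt{m|T|}\le10\epsilon\sqrt{m|T|}.$$
This proves (12).

Now apply (12) repeatedly, obtaining $T\supseteq S_1\supseteq\dots\supseteq S_j$. Put $s_0=(10\epsilon\sqrt m+4)^2$. Then $|S_1|/s_0\le(m+1)/s_0\le\epsilon^{-2}$, and $|S_{i+1}|/s_0\le\sqrt{|S_i|/s_0}$. By the choice of $j$,
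$$|S_j|\le2s_0\le400\epsilon^2m+64 .$$
For $\epsilon\le1/2$ we have $\frac43\epsilon^2j\le1$, so $(1+\frac43\epsilon^2)^j\le1+3j\epsilon^2$. Hence $s(\sqrt{3j}\,\epsilon)\le400\epsilon^2m+64$. ∎

## C. Proof of Theorem 2

Let $m=m_{\rm sep}$ and fix $T$. As in Appendix B, we may assume that $Q=P_T-v_T$ is orthogonal to $v_T$. Let
$$W=\max\{\langle g,h\rangle:h\in Q,\ \|h\|\le\gamma_T\}\ge0 .$$
Lemma 3 with $b=v_T$ gives $\mathbb EW\le6\gamma_T\sqrt m$. Put $\sigma=\epsilon^2\gamma_T/(12\sqrt m)$. With positive probability, $W\le12\gamma_T\sqrt m$ and the conclusion of Lemma 2 holds for $Q/\sigma$. Fix such a $g$, and let $h$ be the projection of $\sigma g$ onto $Q$.

Since $Q$ is convex and contains $0$,
$$\|h\|^2\le\sigma\langle g,h\rangle\le\sigma W\max\{1,\|h\|/\gamma_T\}\le\epsilon^2\gamma_T^2\max\{1,\|h\|/\gamma_T\}.$$
As $\epsilon\le1$, this forces $\|h\|\le\epsilon\gamma_T$, and hence $\langle g,h\rangle\le W$. The point $v_T+h$ therefore has squared norm at most $(1+\epsilon^2)\gamma_T^2$. By Lemma 2, it is a convex combination of at most $3W/\sigma+4\le436m/\epsilon^2$ examples of $T$. ∎

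## D. Proof of Theorem 4

Write $w(\beta)=\sum_i\beta_iz_i$ and $\Phi(\beta)=\mathbf 1^\top\beta+\frac12\|w(\beta)\|^2$. We first show that every feasible $\beta$ satisfies
$$\|w(\beta)\|_{(s)}^2\le2L'\,\Phi(\beta). \tag{13}$$

Let $\beta^T$ be an $s$-sparse optimum for $T$, and let $b_T=\mathbf 1^\top\beta^T$. Then $b_T>0$, because $\nabla D(0)=\mathbf 1$. For feasible $\beta$ supported in $T$, first-order optimality gives
$$\langle w_T,w(\beta)\rangle\ge\mathbf 1^\top\beta-b_T+\|w_T\|^2. \tag{14}$$
Taking $\beta=0$ shows that $\|w_T\|^2\le b_T$.

Starting from a feasible $\beta\ne0$, run $\dot\beta=-\beta^T$, where $T$ is the current support. The path is piecewise linear and stays feasible. Its mass $\mu=\mathbf 1^\top\beta$ satisfies $\dot\mu=-b_T$. By (14),
$$\dot\Phi=-b_T-\langle w_T,w(\beta)\rangle\le-\mu .$$
Let $\mu_0,\Phi_0$ be the initial values, and stop when $\mu=\mu_0e^{1-L'}$. The removed pieces $w_T$ have total norm
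$$\int\|w_T\|\,dt\le\Big(\int\mu\,dt\Big)^{1/2}\Big(\int\frac{b_T}\mu\,dt\Big)^{1/2}\le\sqrt{\Phi_0(L'-1)} .$$
Split the remainder into single examples. Since $\mu_0\le1/\lambda$, their total norm is at most $R\mu_0e^{1-L'}\le\sqrt\lambda\,\mu_0\le\sqrt{\mu_0}\le\sqrt{\Phi_0}$. This proves (13).

By (5) and (13), the objective in (1) differs from $D(\beta)$ by at most $\zeta\Phi(\beta)$. Let $\beta_*$ be an optimum of $D$ and put $\Delta=V-D(\tilde\beta)$. Then
$$\tfrac12\|\tilde w-w_*\|^2\le\Delta\le\zeta\big(\Phi(\beta_*)+\Phi(\tilde\beta)\big),$$
where the first inequality follows from (14).

We have $\Phi(\beta)=D(\beta)+\|w(\beta)\|^2$ and $\|w_*\|^2\le2V$. Hence $\Phi(\beta_*)\le3V$ and $\Phi(\tilde\beta)\le V-\Delta+4V+4\Delta$. So $\Delta\le\zeta(8V+3\Delta)$, and $\zeta\le1/6$ gives $\Delta\le16\zeta V$. ∎

## E. Proof of Theorem 5

**(a)** Peel $z\in P$ as in (6), with $1+\epsilon^2=\kappa^2$, and write $\bar Z=Z/\mu$. The point $\frac1\kappa a+(1-\frac1\kappa)\bar Z$ lies in $P_{T(\mu)}$, so its norm is at least $\gamma_{T(\mu)}\ge\|a\|/\kappa$. Squaring gives
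$$2\langle a,\bar Z\rangle\ge-(\kappa-1)\|\bar Z\|^2 .$$
Equivalently, $\mu^{\kappa-1}\|Z(\mu)\|^2$ is nondecreasing. Hence
$$\|a(\mu)\|\le\kappa\|\bar Z(\mu)\|\le\kappa\|z\|\,\mu^{-(\kappa+1)/2}.$$

Let $W_k$ be the supremum of $\langle g,u\rangle$ over unit vectors $u$ spanned by at most $k$ examples. By Gaussian concentration and a union bound, $\mathbb EW_k\le C\sqrt{k\log(en)}$. Splitting the integral in (6) at $\mu_0=B^{-1/(\kappa+1)}$ gives
$$\frac{\langle g,z\rangle}{\|z\|}\le\frac{\mu_0R}\gamma W_1+\frac{2\kappa}{\kappa-1}\mu_0^{-(\kappa-1)/2}W_s\le B^{\theta/2}\Big(\sqrt s\,W_1+\frac{2\kappa}{\kappa-1}W_s\Big).$$
So $U=\{z/\|z\|:z\in P\}$ satisfies $\omega(U)^2\le C_\kappa sB^\theta\log(en)$. By (9), $\|Az\|\ge\|z\|/2$ for all $z\in P$ with the stated probability.

**(b)** *One block.* Let $H=\log(B/\kappa^2)/(\kappa+1)$, and take $B_\kappa$ large enough that $H\ge\kappa$. Put
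$$J=\lceil H^2\rceil,\qquad\xi=H/J,\qquad\rho=e^{-(\kappa+1)\xi},\qquad\sigma=e^{-\kappa\xi}.$$
Then $\kappa\xi\le1$, $J\xi^2\le1$ and $\rho^J=\kappa^2/B$.

Choose vectors $b_0,\dots,b_J$ with $\langle b_i,b_j\rangle=\rho^{\max(i,j)}$. They exist because this is a Brownian covariance matrix. Choose orthonormal vectors $e_1,\dots,e_N$ orthogonal to them, where $N\ge\max\{(sB)^2,J\}$. Set $f_0=b_0$, and for $1\le j\le J$ set
$$f_j=b_j+\sigma(f_{j-1}-b_j),\qquad a_j=b_j-(\kappa-1)(f_j-b_j).$$
The examples of level $0$ are $b_0\pm\sqrt{\kappa^2-1}\,e_i$ for $i\le N$. For $1\le j\le J$, the only example of level $j$ is $a_j$.

*Sparsity.* The points $f_0,\dots,f_j$ and all examples of level at most $j$ are affine combinations of $b_0,\dots,b_j$, plus possibly a multiple of some $e_i$. So each has inner product $\rho^j=\|b_j\|^2$ with $b_j$. In particular, $f_j-b_j\perp b_j$ and $f_{j-1}-b_{j-1}\perp b_{j-1}-b_j$.

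The numbers $u_j=\|f_j-b_j\|^2/\rho^j$ therefore satisfy $u_0=0$ and $u_j=e^{-(\kappa-1)\xi}(u_{j-1}+1-\rho)$. It follows that
$$u_j\le\frac{1-e^{-(\kappa+1)\xi}}{e^{(\kappa-1)\xi}-1}\le\frac{\kappa+1}{\kappa-1},\qquad\|a_j\|^2=\rho^j\big(1+(\kappa-1)^2u_j\big)\le\kappa^2\rho^j .$$
Examples of level $0$ have norm $\kappa$.

If the highest level in $T$ is $j$, the direction $b_j$ shows that $\gamma_T\ge\rho^{j/2}$. Any single example of that level then has norm at most $\kappa\gamma_T$. So the block has $s(\sqrt{\kappa^2-1})=1$ and $R^2/\gamma^2\le\kappa^2\rho^{-J}=B$.

*Width.* The definitions give $f_j=qf_{j-1}+(1-q)a_j$, where $q\in(0,1)$ satisfies
$$\frac1q=1+\frac{e^{\kappa\xi}-1}\kappa\le e^{\xi+\kappa\xi^2}.$$
By induction, the convex hull of the block contains $f_J\pm te_i$ for every $i$, where
$$t=q^J\sqrt{\kappa^2-1}\ge e^{-H-\kappa}\sqrt{\kappa^2-1}.$$
Let $r^2=(1+1/\theta)\rho^J$, so that $\|f_J\|\le r$. Since $e^{-2H}\rho^{-J}=e^{(\kappa-1)H}=(B/\kappa^2)^\theta$, we have $t^2/r^2\ge c_\kappa B^\theta$ for some $c_\kappa\le1$. Put $k=\lfloor c_\kappa B^\theta\rfloor$, which is at least $1$ for large $B_\kappa$, and define
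$$Q_0=\Big\{\frac r{\sqrt k}\sum_{i\in I}\pm e_i:\ I\subseteq[N],\ |I|=k\Big\}.$$
Points of $Q_0$ have norm $r$, and $f_J+Q_0$ lies in the hull because $r\sqrt k\le t$. Splitting the coordinates into $k$ groups and taking the largest in each gives $\omega(Q_0)\ge cr\sqrt{k\log(N/k)}$.

*Several blocks.* Take $s$ copies of the block in mutually orthogonal subspaces. The quantity $\gamma_T^{-2}$ is additive over blocks. Hence $s(\sqrt{\kappa^2-1})\le s$ and $R^2/\gamma^2\le sB$.

Apply Lemma 3 to the sum of the copies of $f_J$ and the Minkowski sum of the copies of $Q_0$. The radius is $r\sqrt s$ and the width is $s\,\omega(Q_0)$, so $m_{\rm sep}\ge c\,sk\log(N/k)$. Finally, $n=s(2N+J)\le3N^{3/2}$ and $k\le\sqrt N$, so $\log(N/k)\ge c\log n$.

**(c)** Let $J=1+\lfloor\log_{16}B\rfloor$. Take $s$ orthogonal copies of vectors $b_0,\dots,b_{J-1}$ with $\langle b_i,b_j\rangle=16^{-\max(i,j)}$, so that $n=sJ$. Within one copy, the shortest vector of any subset is the least-norm point of its hull. Hence $s(0)\le s$ and $R^2/\gamma^2=s16^{J-1}\le sB$.

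The normalized examples $\hat z_i$ have Gram entries $4^{-|i-j|}$ within each copy, so their Gram matrix has norm at most $5/3$. Apply Lemma 3 with $b=\sum_i\hat z_i$, $Q=\{\sum_i\pm\hat z_i\}$ and $r^2=5n/3$. Since $\omega(Q)=n\sqrt{2/\pi}$, we obtain $m_{\rm sep}\ge sJ/95\ge c\,s\log B$. ∎
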